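\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem*{informal}{Informal Statement}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vep}{\varepsilon}
\newcommand{\ts}{\tau^{\ast}}
\newcommand{\gda}{{\tt GDA}}

\title{The Exact Timescale Separation for Global Convergence\\ of Gradient Descent-Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
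We determine the ratio of learning rates at which gradient descent-ascent stops cycling in smooth non-convex, non-concave zero-sum games. \citet{FR} proved that a finite ratio $\tau$ produces the right stable points, and left limit cycles and regions of attraction open. We attach to any smooth payoff of the maximizing player a number $\ts\in[0,\infty]$, and prove that it is the exact threshold for global convergence against all minimizing players, in the presence of small gradient errors. For $\tau>\ts$, every bounded trajectory approaches the critical points, the squared gradient norm decays at the averaged rate $O(1/N)$ of gradient descent, and in nondegenerate games almost every bounded trajectory converges to a strict local minmax equilibrium. For $\tau<\ts$, a minimizing player with a single coordinate can sustain a cycle. No gradient error is needed for this if the coupling has full rank or the payoff is strongly concave. In the latter case, any diffeomorphism of a closed manifold can occur as the return map of an attractor. For generic payoffs, the threshold is finite on bounded regions if and only if the critical points of the maximizing player never bifurcate and are not joined in a cycle. This class contains games with saddles and several local maxima. When the maximizing player has a unique critical point against some strategy, it reduces to the Polyak--\L{}ojasiewicz class, so that this standard assumption is also necessary. The Lyapunov functions come from weak KAM theory.
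\end{abstract}

\section{Introduction}
Consider a zero-sum game
\[\min_u\max_y G(u,y)\]
with a smooth cost that need not be convex in $u$ or concave in $y$. In gradient descent-ascent, the minimizing player, or \emph{leader}, has learning rate $\gamma$. The maximizing player, or \emph{follower}, has learning rate $\tau\gamma$. The purpose of the timescale separation $\tau$ is to let the follower keep up, so that play settles at a minmax equilibrium.

Near a critical point this is well understood. \citet{Jin} identified the stable points in the limit $\tau\to\infty$. \citet{FR} showed that a finite $\tau$ already makes a nondegenerate critical point stable exactly when it is a strict local minmax equilibrium. They also pointed out that such a result cannot exclude limit cycles and says little about which initial conditions converge. Global guarantees are known when the follower's problem is strongly concave or satisfies the Polyak--\L{}ojasiewicz (PL) inequality \citep{Lin,Fiez21,Yang}. These are sufficient conditions, and they forbid the follower from having even one saddle point.

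Two questions remain. For which followers does a finite timescale separation give global convergence? And how large does it have to be? This paper answers both, for guarantees that hold whatever the leader's own cost and parameterization may be. In the language of generative adversarial networks, we fix the discriminator and ask for a ratio that works for every regularized generator with a given Lipschitz constant.

\subsection{Contributions}
Let the follower have payoff $f(x,y)$, where $x$ is the quantity through which the leader affects it. Move $x$ around a closed path and let $y$ respond by gradient ascent. Roughly, $\ts$ is the largest value of
\[\oint\|\dot y\|^2\Big/\oint\|\dot x\|^2\]
over periodic responses. This number involves no learning rate and no leader cost.

\begin{informal}[Theorems~\ref{thm:main}, \ref{thm:select} and \ref{thm:discrete}]
If $\tau>\ts$, then for every leader, gradient descent-ascent obeys the same global bound as inexact gradient descent, and in nondegenerate games almost every bounded trajectory converges to a strict local minmax equilibrium. If $\tau<\ts$, this guarantee fails because of cycles.
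\end{informal}

The threshold theorem makes no concavity or genericity assumption. Its proof turns an inequality on closed paths into a Lyapunov function with a Lipschitz gradient. Conversely, it turns a path that violates the inequality into a leader that runs around that path forever. We then describe the followers with a finite threshold.

\begin{informal}[Theorem~\ref{thm:finite}]
For a generic follower, $\ts$ is finite on bounded regions if and only if its critical points stay nondegenerate as $x$ varies and their branches are not joined in a cycle by ascent trajectories.
\end{informal}

This gives global convergence for followers with saddles of every index. It also shows that the PL inequality is necessary in a standard adversarial learning model (Corollary~\ref{cor:PL}). Below the threshold, the failure can be as severe as possible.

\begin{informal}[Theorem~\ref{thm:universal}]
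For a strongly concave follower and any $\tau<\ts$, every diffeomorphism of a closed manifold is the return map of an attractor for some leader. If a local maximum of a generic follower bifurcates, this holds for every $\tau$.
\end{informal}

As an application, we prove global convergence for all $\tau>1.873$ in the torus game of \citet{FR}, for which they observed convergence numerically at $\tau=2,5,10$.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:ct} treats continuous time, and Section~\ref{sec:dt} treats the deterministic and stochastic algorithms. Sections~\ref{sec:gan} and~\ref{sec:ex} contain applications and examples. Related work and limitations are discussed in Sections~\ref{sec:related} and~\ref{sec:disc}. Proofs omitted from the body are given in full in the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Followers, Leaders and Equilibria}
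A \emph{flat space} is a product of a Euclidean space and a flat torus, either of which may be trivial. Let $E_1,E_2$ be flat spaces of dimensions $n_1,n_2$, and let $\Omega\subset E_1\times E_2$ be open and connected. A \emph{follower} is a function $f\in C^\infty(\Omega)$. We write $D_1,D_2$ for partial gradients and set
\[g=D_2f,\qquad \Cr=\{z\in\Omega:\ g(z)=0\}.\]
The follower is \emph{regular} if the matrix $[\,D_{21}f\ \ D_2^2f\,]$ has rank $n_2$ on $\Cr$. This is a generic condition. For instance, when $E_2=\R^{n_2}$, Sard's theorem shows that $f+\la b,y\ra$ is regular for almost every $b$.

\begin{definition}[Leader]
A leader consists of an open subset $U$ of a flat space, a smooth map $F:U\to E_1$ with $\|DF\|\le1$, and a smooth cost $h:U\to\R$. It defines the zero-sum game
\[G(u,y)=h(u)+f(F(u),y)\qquad\text{on }\ \Omega_G=\{(u,y):(F(u),y)\in\Omega\}.\]
\end{definition}

The choice $F=\mathrm{id}$, $h=0$ gives $G=f$, so every smooth game is of this form. A bound $\|DF\|\le L$ reduces to the case $L=1$ by rescaling $u$ and time, which replaces $\tau$ by $\tau/L^2$.

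A critical point of $G$ is \emph{nondegenerate} if the Hessian of $G$ is nonsingular there. It is a \emph{strict local minmax equilibrium}, also called a differential Stackelberg equilibrium, if
\[D_2^2G\prec0\qquad\text{and}\qquad D_1^2G-D_{12}G\,(D_2^2G)^{-1}D_{21}G\succ0 .\]

\subsection{Learning Dynamics}
With gradient errors $\vep=(\vep_1,\vep_2)$, the continuous and discrete dynamics are
\begin{align}
\dot u&=-(D_1G+\vep_1), & \dot y&=\tau(D_2G+\vep_2),\label{eq:ct}\\
u_{k+1}&=u_k-\gamma\,(D_1G(u_k,y_k)+\vep_{1,k}), & y_{k+1}&=y_k+\gamma\tau\,(D_2G(u_k,y_k)+\vep_{2,k}).\label{eq:dt}
\end{align}
The name $\tau$-{\gda} refers to the case $\vep=0$. A trajectory is \emph{bounded} if it remains in a compact subset of $\Omega_G$. This is automatic for games on tori. We use the following local result.

\begin{fact}[{\citealp[Theorem~3]{FR}}]\label{fact:FR}
A nondegenerate critical point at which $D_2^2G$ is nonsingular is exponentially stable for continuous time $\tau$-{\gda} for all sufficiently large $\tau$ if and only if it is a strict local minmax equilibrium.
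\end{fact}

\subsection{Dynamical Systems Background}
A \emph{path} is a curve $z=(x,y)$ in $\Omega$ that is absolutely continuous with square integrable derivative. Its \emph{slip} is
\[e=\dot y-g(x,y).\]
A path with zero slip is a \emph{response}, and a path with equal endpoints is a \emph{loop}. Loops may have any duration, and $\oint$ is the time integral over one period. We write $\|\cdot\|_2$ for the $L^2$ norm in time. The letters $c,C$ denote positive constants that may change from line to line.

The tool that we take from weak KAM theory is a regularity theorem for Hamilton--Jacobi inequalities. Here $C^{1,1}$ means differentiable with Lipschitz derivative.

\begin{fact}[{\citealp{Bernard}}]\label{fact:B}
Let $H(z,p)$ be a $C^2$ function on the cotangent bundle of a closed manifold, superlinear in $p$, with positive definite Hessian in $p$. If a Lipschitz function $S_0$ satisfies $H(z,DS_0(z))\le0$ almost everywhere, then some $C^{1,1}$ function $S$ satisfies $H(z,DS(z))\le0$ everywhere.
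\end{fact}

\section{Global Behavior of Continuous Time GDA with Timescale Separation}\label{sec:ct}
\subsection{Preliminary Observations}
Along $\tau$-{\gda} we have $\dot G=-\|\dot u\|^2+\|\dot y\|^2/\tau$. Every cycle therefore satisfies
\[\oint\|\dot y\|^2=\tau\oint\|\dot u\|^2 .\]
To sustain a cycle, the follower has to move $\sqrt\tau$ times as fast as the leader in mean square. Whether it can do so is a property of $f$ alone, because rescaling time changes the follower's learning rate without changing this ratio. This motivates the following definition. The slip term accounts for inexact gradients and discretization.

\begin{definition}[Global threshold]\label{def:ts}
A number $\sigma>0$ is \emph{admissible} if for every compact $Z\subset\Omega$ there is $K>0$ such that all loops in $Z$ satisfy
\begin{equation}\label{eq:loop}
\oint\|g\|^2\le\sigma\oint\|\dot x\|^2+K\oint\|e\|^2 .
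\end{equation}
The threshold $\ts=\ts(f)\in[0,\infty]$ is the infimum of the admissible numbers.
\end{definition}

The classical assumptions give an upper bound. Suppose that some $C^1$ function $\Phi(x)$ satisfies $\|D\Phi-D_1f\|\le\kappa\|g\|$. Integrating $\frac{d}{dt}(\Phi-f)$ around a loop gives $\|g\|_2\le\kappa\|\dot x\|_2+\|e\|_2$, and hence
\begin{equation}\label{eq:PLbound}
\ts\le\kappa^2 .
\end{equation}
For a $\mu$-PL follower with Lipschitz gradient and $\|D_{21}f\|\le L$, this applies with $\Phi=\max_yf$ and $\kappa=L/\mu$ \citep{Karimi,Nouiehed}. In general the optimality gap $\Phi-f$ is not available, and the next definition replaces it.

\begin{definition}[Gap function]
A $\sigma$-gap function on an open set $O\subset\Omega$ is a $C^{1,1}$ function $S$ such that, for some $K>0$,
\begin{equation}\label{eq:gap}
\la D_1S,v\ra+\la D_2S,g+e\ra\le-\|g\|^2+\sigma\|v\|^2+K\|e\|^2
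\end{equation}
on $O$, for all vectors $v\in\R^{n_1}$ and $e\in\R^{n_2}$.
\end{definition}

Maximizing over $v$ and $e$ shows that \eqref{eq:gap} is the inequality $H(z,DS)\le0$, where
\begin{equation}\label{eq:H}
H(z,p)=\frac{\|p_1\|^2}{4\sigma}+\frac{\|p_2\|^2}{4K}+\la p_2,g(z)\ra+\|g(z)\|^2 .
\end{equation}
In particular, $DS=0$ on $\Cr$.

\begin{proposition}\label{prop:gap}
A number $\sigma$ is admissible if and only if every compact subset of $\Omega$ has a neighborhood that carries a $\sigma$-gap function.
\end{proposition}

The proof is in Appendix~\ref{app:gap}.

\subsection{Necessary and Sufficient Conditions for Global Convergence}

\begin{theorem}\label{thm:main}
Let $f$ be any follower and let $\tau>0$.
\begin{enumerate}
\item[(a)] Suppose that $\tau>\ts$. For every compact $Z\subset\Omega$ there is a constant $C$, the same for all leaders, such that every solution of \eqref{eq:ct} with $(F(u),y)\in Z$ on $[0,T]$ satisfies
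\begin{equation}\label{eq:bound}
\int_0^T\|DG\|^2\,dt\le C\Big(1+h(u(0))-\inf h+\int_0^T\|\vep\|^2\,dt\Big).
\end{equation}
Moreover, every limit point of a bounded trajectory of $\tau$-{\gda} is a critical point of $G$.
\item[(b)] Suppose that $\tau<\ts$. There is a compact $Z\subset\Omega$ with the following property. For every $\delta>0$, some leader whose strategy space is a circle has a periodic solution of \eqref{eq:ct} with $(F(u),y)\in Z$ and $\oint\|\vep\|^2<\delta\oint\|DG\|^2$. In particular, \eqref{eq:bound} holds for no $C$.
\item[(c)] If $D_{21}f$ has rank $n_2$ on $\Omega$, then (b) holds with $\vep=0$. In this case $\ts$ is the supremum of $\oint\|\dot y\|^2/\oint\|\dot x\|^2$ over nonconstant periodic responses.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For (a), take a $\sigma$-gap function with $\sigma<\tau$. Then $G+\sqrt{\tau/\sigma}\,S$ is a strict Lyapunov function. For (b), take a loop that violates \eqref{eq:loop}. Along this loop the follower raises the cost by more than the leader lowers it. We choose a parameterization of the loop that removes the surplus, and then a leader cost that makes the loop an orbit. For (c), we use the leader to steer the slip away. Appendix~\ref{app:main} contains the full proof.
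\end{proof}

The same threshold also selects the right critical points.

\begin{theorem}\label{thm:select}
Let $f$ be regular and $\tau>\ts$. Consider any leader for which the critical points of $G$ are nondegenerate. Then every critical point is hyperbolic, and it is stable if and only if it is a strict local minmax equilibrium. Every bounded trajectory of $\tau$-{\gda} converges. Outside a set of initial conditions of measure zero, its limit is a strict local minmax equilibrium.
\end{theorem}

The proof is in Appendix~\ref{app:select}. It remains to decide when the threshold is finite. For a regular follower $\Cr$ is a manifold, and we call its connected components \emph{sheets}. A \emph{connection} from one sheet to another is a nonconstant solution of $\dot y=g(x,y)$, with $x$ fixed, that tends to a point of the first sheet as $t\to-\infty$ and to a point of the second as $t\to\infty$. A \emph{cycle of sheets} is a closed chain of one or more connections. Different connections in the chain may occur at different values of $x$.

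\begin{theorem}\label{thm:finite}
For a regular follower, the following are equivalent.
\begin{enumerate}
\item[(i)] The threshold $\ts(f|_{\Omega'})$ is finite for every connected open $\Omega'$ with compact closure in $\Omega$.
\item[(ii)] The matrix $D_2^2f$ is nonsingular on $\Cr$, and there is no cycle of sheets.
\end{enumerate}
When $\Omega$ is a torus, (i) says that $\ts(f)<\infty$.
\end{theorem}

\begin{proof}[Proof Sketch]
At a degenerate critical point, slow motions of the leader are amplified without bound. A gap function is constant along sheets and decreases along connections, which excludes cycles. Conversely, each nondegenerate sheet has a local gap function. Without cycles, a path can spend only a bounded time away from the sheets for each unit of leader motion and slip. See Appendix~\ref{app:finite}.
\end{proof}

\paragraph{Comments on regions of attraction.}
The results apply to the restriction of $f$ to any region, so they are informative even when $\ts(f)=\infty$. Let $S$ be a $\sigma$-gap function for which $Z=\{S\le s\}$ is compact, let $\tau>\sigma$, and suppose that $G\ge G_0$ whenever $(F(u),y)\in Z$. By \eqref{eq:gap}, the function $S+(\sigma/\tau)G$ does not increase along $\tau$-{\gda}. A trajectory that starts in $Z$ with
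\[S+\tfrac{\sigma}{\tau}(G-G_0)<s\]
therefore never reaches the level $S=s$, and \eqref{eq:bound} holds along it. These regions increase to $\{S<s\}$ as $\tau\to\infty$.

\subsection{Sufficient Conditions for Non-Equilibrium Attractors}
The cycles in Theorem~\ref{thm:main} need not be stable. The next theorem gives attractors, with no gradient error and no rank condition. Recall that the suspension of a diffeomorphism is a flow without equilibria that has this diffeomorphism as its return map.

\begin{theorem}\label{thm:universal}
Suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $\Omega=X\times\R^{n_2}$, $D_2^2f\preceq-\mu I$ for some $\mu>0$, and $0<\tau<\ts$.
\item[(ii)] The follower is regular, a sequence of points of $\Cr$ with $D_2^2f\prec0$ converges to a point of $\Omega$ where $D_2^2f$ is singular, and $\tau>0$ is arbitrary.
\end{enumerate}
Then for every diffeomorphism $\varphi$ of a closed manifold there is a leader, with $U$ open in a Euclidean space, for which $\tau$-{\gda} has an asymptotically stable invariant manifold carrying a suspension of $\varphi$.
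\end{theorem}

Taking the manifold to be a point gives an attracting limit cycle. Taking an Anosov diffeomorphism gives a chaotic attractor. For a strongly concave follower, the transition at $\ts$ thus goes from convergence for all leaders to arbitrary recurrent dynamics.

The leader in Theorem~\ref{thm:universal} depends on $\tau$. When the follower has hysteresis, one leader defeats all large ratios.

\begin{definition}[Hysteresis loop]
Take a smooth curve $x:\R/\Z\to E_1$, points $\theta_0<\dots<\theta_r=\theta_0+1$, and smooth functions $\psi_j$. Suppose that the sets
\[N_j=\{(\theta,y):\ \theta_{j-1}\le\theta\le\theta_j,\ \psi_j(\theta,y)\ge0\}\]
are nonempty and compact, and that $(x(\theta),y)\in\Omega$ on them. These data form a hysteresis loop if
\begin{enumerate}
\item[1.] $\la D_2\psi_j,g\ra>0$ at the points of $N_j$ where $\psi_j=0$;
\item[2.] the fiber of $N_j$ over $\theta_j$ is contained in that of $N_{j+1}$, with indices taken cyclically;
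\item[3.] $\oint w\,d\theta>0$, where $w(\theta)$ is the least value of $-\la D_1f,x'(\theta)\ra$ among the zeros of $g$ in the fiber over $\theta$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:hyst}
If $f$ has a hysteresis loop, then there are a leader on a circle, a nonempty open set of initial conditions, and $\tau_0<\infty$ such that, for every $\tau>\tau_0$, all trajectories of $\tau$-{\gda} from this set are bounded and fail to converge.
\end{proposition}

Both results are proved in Appendix~\ref{app:attr}.

\section{Provable Global Convergence of GDA with Timescale Separation}\label{sec:dt}
Gap functions have Lipschitz gradients, so the guarantee passes to discrete time with no loss in the threshold.

\begin{theorem}\label{thm:discrete}
Let $\tau>\ts$, and fix a leader and a compact set $Z_G\subset\Omega_G$. Let $\nu$ be the first index at which the iterates $z_k=(u_k,y_k)$ of \eqref{eq:dt} lie outside $Z_G$. There are $\gamma_0,C>0$ such that the following hold for all $\gamma\in(0,\gamma_0]$ and $N\ge1$.
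\begin{enumerate}
\item[(a)] For arbitrary errors,
\[\sum_{k<\min(N,\nu)}\|DG(z_k)\|^2\le C\Big(\frac1\gamma+\sum_{k<\min(N,\nu)}\|\vep_k\|^2\Big).\]
\item[(b)] If, given the past, each $\vep_k$ has mean zero and second moment at most $s^2$, then
\[\mathbb{E}\sum_{k<\min(N,\nu)}\|DG(z_k)\|^2\le C\Big(\frac1\gamma+\gamma s^2N\Big).\]
\item[(c)] If $\vep=0$ and the hypotheses of Theorem~\ref{thm:select} hold, then every orbit that stays in $Z_G$ converges. Outside a null set of initial conditions, its limit is a strict local minmax equilibrium.
\end{enumerate}
\end{theorem}

For games on tori we may take $Z_G=\Omega_G$. A point with $\|DG\|\le\epsilon$ is then reached in $O(\epsilon^{-2})$ steps with exact gradients, and in expectation in $O(\epsilon^{-4})$ steps with stochastic gradients.

\begin{proof}
Let $V$ be the function in \eqref{eq:V} below, for the compact set $Z=\{(F(u),y):(u,y)\in Z_G\}$. Multiply it by a cutoff equal to one near $Z_G$. It becomes a bounded function on the ambient flat space, with a globally Lipschitz gradient. For $k<\nu$,
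\[V(z_{k+1})\le V(z_k)+\la DV(z_k),z_{k+1}-z_k\ra+C\gamma^2\big(\|DG(z_k)\|^2+\|\vep_k\|^2\big).\]
By \eqref{eq:Vdot}, the inner product is at most $\gamma(-c\|DG(z_k)\|^2+C\|\vep_k\|^2)$. In case (b), its conditional mean equals its value at $\vep_k=0$. For small $\gamma$, summing over $k$ gives (a) and (b).

In case (c), part (a) shows that $DG(z_k)\to0$, so the steps tend to zero. The limit set is a connected set of critical points, hence a single point. If this point is not a strict local minmax equilibrium, the linearized vector field has an eigenvalue $\lambda$ with positive real part, by Theorem~\ref{thm:select}. Then $|1+\gamma\lambda|>1$, and the orbit eventually lies in a local center-stable manifold of positive codimension. For small $\gamma$ the update is a local diffeomorphism near $Z_G$, so the iterated preimages of these finitely many manifolds within $Z_G$ form a null set. This last step is the argument of \citet{Lee16}.
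\end{proof}

\section{Applications to Adversarial Learning}\label{sec:gan}
Consider a Wasserstein-type adversarial network on a finite sample space. Let $x$ be the difference between the generated distribution and the data distribution, and let $\phi(y)$ be the vector of discriminator outputs. With weight decay, the discriminator maximizes
\[f(x,y)=\la x,\phi(y)\ra-\tfrac{\alpha}{2}\|y\|^2 .\]
A leader is a Lipschitz generator together with a regularizer. At $x=0$, the discriminator has exactly one critical point. If $D\phi$ is bounded, its gradient points inward for large $y$. For regular followers, these two features turn Theorem~\ref{thm:finite} into a converse of the known PL theorems.

\begin{corollary}\label{cor:PL}
Let $f$ be a regular follower on $X\times\R^{n_2}$. Suppose that $\la g(x,y),y\ra<0$ for large $\|y\|$, locally uniformly in $x$, and that $f(\bar x,\cdot)$ has exactly one critical point for some $\bar x$. Then condition (i) of Theorem~\ref{thm:finite} holds if and only if, on every compact set,
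\[\|D_2f(x,y)\|^2\ge2\mu\big(\max_{y'}f(x,y')-f(x,y)\big)\qquad\text{for some }\mu>0 .\]
\end{corollary}

The proof is in Appendix~\ref{app:finite}. In this model, a single suboptimal critical point of the discriminator, against a single generated distribution, rules out the guarantee \eqref{eq:bound} at every finite ratio.

\section{Examples}\label{sec:ex}

\begin{example}[Location game on the torus]
\citet{FR} simulate the game
\[G(x,y)=-a\cos x+\cos(x-y)+a\cos y,\qquad a=0.15 .\]
Take $h=-a\cos x$ and write $\exp(ix)+a=R(x)\exp(i\vartheta(x))$. Then $f=R\cos(y-\vartheta)$, with $1-a\le R\le1+a$ and $|\vartheta'|\le1/R$. This follower is regular. It is not PL, since it has minima.

Put $s=\sin(y-\vartheta)$, so that $g=-Rs$. Integrating $\frac{d}{dt}\cos(y-\vartheta)$ around a loop gives $\oint Rs^2=\oint s\,(e-\vartheta'\dot x)$. By the Cauchy--Schwarz inequality,
\[\|g\|_2\le\sqrt{1+a}\,\big\|\sqrt R\,s\big\|_2\le\sqrt{\frac{1+a}{1-a}}\Big(\frac{\|\dot x\|_2}{1-a}+\|e\|_2\Big).\]
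Hence $\ts\le(1+a)/(1-a)^3<1.873$. On the two sheets, $G$ equals $-a\cos x\pm R(x)$. The derivatives $a\sin x\,(1\mp1/R)$ have only simple zeros, so all critical points are nondegenerate. By Theorem~\ref{thm:select}, for every $\tau>1.873$ almost every trajectory converges to one of the two equilibria $(0,0)$ and $(\pi,\pi)$.
\end{example}

\begin{example}[A follower with saddles of every index]
Let $x$ range over the positive definite matrices with simple spectrum, and let $f=\frac12y^\top xy-\frac14\|y\|^4$. This follower seeks the top eigenvector of $x$. Its critical points are $0$ and $\pm\sqrt{\lambda_i}\,v_i$, where $(\lambda_i,v_i)$ are the eigenpairs. They are all nondegenerate. Their values $0$ and $\lambda_i^2/4$ never change order, and $f$ increases along connections, so there is no cycle of sheets. By Theorem~\ref{thm:finite}, the threshold is finite on every relatively compact region.
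\end{example}

\begin{example}[Bilinear coupling]
Let $f=\la x,y\ra-W(y)$ on $\R^n\times\R^n$, where $W$ has a local minimum, and put $\mu=\inf_y\lambda_{\min}(D^2W(y))$. Every $y$ is critical for some $x$. The bound \eqref{eq:PLbound} and Lemma~\ref{lem:local} in Appendix~\ref{app:select} give $\ts=1/\mu^2$ if $\mu>0$, and $\ts=\infty$ otherwise.
\end{example}

\begin{example}[Linearization can miss the threshold by any factor]
Fix $M\ge1$ and let $f=-\frac12a(x)(y-x)^2$ on $\R^2$. Here $a$ is smooth and nondecreasing, with $a=1$ for $x\le1$ and $a=M$ for $x\ge1+1/M$. The best response $y=x$ has slope one. The eigenvector computation in Appendix~\ref{app:select} then shows that, for every leader and every $\tau>1$, a nondegenerate critical point is stable exactly when it is a strict local minmax equilibrium.

Now start at the origin, move $x$ at unit speed to $1+1/M$, and stop. The lag $d=x-y$ solves $\dot d=\dot x-ad$. At the stopping time it is at least $(1-\exp(-1))\exp(-1)>0.23$. The follower then catches up, with $\int g^2=Md^2/2>M/40$. Gap functions are constant along the diagonal and $\int\dot x^2\le2$, so $\ts\ge M/80$. By Theorem~\ref{thm:universal}, some leader has an attracting cycle at each $\tau<M/80$.
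\end{example}

\section{Related Work}\label{sec:related}
\subsection{Machine Learning and Learning in Games}
\paragraph{Local analysis.} Our starting point is the work of \citet{Jin} and \citet{FR}. \citet{Li} showed that a ratio linear in the condition number is necessary and sufficient for local convergence in the worst case. Their bound restricts the curvature of the leader. Ours does not, which accounts for the square in \eqref{eq:PLbound}.

\paragraph{Global convergence.} \citet{Lin} treat strongly concave followers, and \citet{Yang} treat PL followers, with ratios of order $\kappa^2$. \citet{Fiez21} prove convergence to strict local minmax equilibria in these classes. \citet{LKK} obtain continuous time thresholds from the inequality used in \eqref{eq:PLbound}. The idea of adding a multiple of the optimality gap to the objective comes from this line of work. Proposition~\ref{prop:gap} shows that a substitute for the optimality gap exists whenever a guarantee of the form \eqref{eq:bound} does.

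\paragraph{Non-convergence.} Cycles in non-convex, non-concave games are exhibited by \citet{Flokas} and \citet{Hsieh}. \citet{Mourrat} shows that PL conditions alone do not ensure convergence. The closest lower bound is due to \citet{Ha}, who rules out uniform guarantees over non-convex-PL games for ratios $o(\kappa^2)$. That result gives the worst-case order within one class. Theorem~\ref{thm:main} gives the exact value for each follower, inside or outside that class.

\subsection{Historical Perspective: Dynamical Systems and Control}
Inequality \eqref{eq:loop} is a cyclo-dissipativity condition, and gap functions are storage functions \citep{Willems,Hill}. Theorem~\ref{thm:main}(a) is in the spirit of the small-gain theorem \citep{Zames}. Converse small-gain theorems choose the destabilizing system from a broad class of operators \citep{Khong}. Here it has to be a gradient flow, coupled to the follower through a zero-sum cost.

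The differentiability of our storage functions rests on \citet{Bernard}, who strengthened a theorem of \citet{FS}. The role of cycles in Theorem~\ref{thm:finite} follows the theory of \citet{Conley}. The use of Nash's embedding theorem to realize prescribed dynamics is borrowed from \citet{Tao}, who applied it to potential wells. Proposition~\ref{prop:hyst} is a form of the classical mechanism of relaxation oscillations \citep{MR}.

\section{Discussion}\label{sec:disc}
Locally, a large enough finite timescale separation works at every nondegenerate critical point with a nonsingular follower Hessian. Globally, it works for all leaders when it exceeds the squared velocity gain of the follower, and fails below that value. For generic followers, bifurcations and cycles of sheets are the only obstructions to a finite gain on bounded regions.

The results have limits. The threshold is uniform over leaders, and a particular game may converge at a smaller ratio. Boundedness of trajectories has to come from compactness or from a sublevel set. We do not decide the case $\tau=\ts$, and the constants in Theorem~\ref{thm:discrete} are explicit only when a gap function is known. Finally, outside the cases of Theorems~\ref{thm:main}(c) and~\ref{thm:universal}, the cycles below the threshold use an arbitrarily small relative gradient error.

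Two questions seem natural. One is the exact threshold for leaders of bounded curvature. The other is computational: \eqref{eq:gap} is linear in $(S,\sigma,K)$, so upper bounds on $\ts$ can be sought by convex programming.

\appendix

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}
If a gap function exists near $Z$, integrating \eqref{eq:gap} around a loop gives \eqref{eq:loop}.

Conversely, let $\sigma$ be admissible and let $Z$ be compact. Choose open sets $Z\subset O\Subset O_1\Subset O_2\Subset\Omega$ with $O_2$ connected, and take the constant $K$ of \eqref{eq:loop} for $\overline{O_2}$. The Lagrangian
\[L(z,w)=\sigma\|w_1\|^2+K\|w_2-g(z)\|^2-\|g(z)\|^2\]
has Legendre transform \eqref{eq:H}, and $\oint L\ge0$ for every loop in $O_2$.

Fix $z_0\in O_2$. Let $S_0(z)$ be the infimum of $\int L$ over paths in $O_2$ from $z_0$ to $z$, of any duration. It is finite, because a fixed path from $z$ to $z_0$ completes each competitor to a loop. By concatenation, $S_0(z')-S_0(z)\le\int L$ for every path in $O_2$ from $z$ to $z'$. Using segments of unit speed, we see that $S_0$ is locally Lipschitz. Using segments of velocity $w$, we get $\la DS_0,w\ra\le L(z,w)$ wherever $S_0$ is differentiable. Thus $H(z,DS_0)\le0$ almost everywhere on $O_2$.

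By making the Euclidean directions periodic with a large period, we may regard $\overline{O_2}$ as a subset of a flat torus. Take a smooth function $\chi$, compactly supported in $O_2$, with $\chi=1$ on $O_1$. Take a smooth $\psi\ge0$ with $\psi=0$ on $O$ and $\psi=1$ outside $O_1$. Let $\hat H$ be obtained from $H$ by replacing $g$ with $\chi g$ and subtracting $M\psi$.

The Lipschitz function $\chi S_0$ satisfies $\hat H(z,D(\chi S_0))\le0$ almost everywhere on $O_1$. For large $M$, it also does so outside $O_1$. Fact~\ref{fact:B} gives a $C^{1,1}$ function $S$ with $\hat H(z,DS)\le0$. Since $\hat H=H$ over $O$, it is a $\sigma$-gap function on $O$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Convergence above the threshold}
Choose $\sigma\in(\ts,\tau)$ and a $\sigma$-gap function $S$ near $Z$. Put $\lambda=\sqrt{\tau/\sigma}>1$ and
\begin{equation}\label{eq:V}
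V(u,y)=G(u,y)+\lambda S(F(u),y).
\end{equation}
Write $p=D_1G$, and note that $D_2G=g$. Apply \eqref{eq:gap} with $v=DF\,\dot u/\tau$ and $e=\vep_2$, and multiply by $\tau$. Along \eqref{eq:ct} we obtain
\[\dot V\le-\la p,p+\vep_1\ra+\tau\la g,g+\vep_2\ra+\lambda\Big(-\tau\|g\|^2+\frac\sigma\tau\|p+\vep_1\|^2+\tau K\|\vep_2\|^2\Big).\]
At $\vep=0$, the right side is $-(1-1/\lambda)\|p\|^2-\tau(\lambda-1)\|g\|^2$. Young's inequality absorbs the cross terms and gives the pointwise bound
\begin{equation}\label{eq:Vdot}
\dot V\le-c\|DG\|^2+C\|\vep\|^2,
\end{equation}
where $c,C$ depend only on $\sigma,\tau,K$. Since $f+\lambda S$ is bounded on $Z$, integration gives \eqref{eq:bound}. The statement on limit points follows from \eqref{eq:Vdot} and LaSalle's invariance principle.

\subsection{Cycles below the threshold}
Define the \emph{surplus} of a path by
\[\Sigma=\int\big(\la g,\dot y\ra-\tau\|\dot x\|^2\big).\]
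For a response it equals $\int(\|g\|^2-\tau\|\dot x\|^2)$.

\begin{lemma}\label{lem:motor}
Let $(\bar x(\theta),\bar y(\theta))$ be a smooth periodic curve with surplus $\Sigma>0$ and slip $e$. Let $m=\|\bar x'\|^2+q$, where $q$ is any smooth positive periodic function with $\tau\oint q=\Sigma$. There is a leader on a circle for which $\tau$-{\gda} reads
\begin{equation}\label{eq:motor}
\dot\theta=\tau-\frac{\big\la D_1f(\bar x(\theta),y)-D_1f(\bar x(\theta),\bar y(\theta)),\,\bar x'(\theta)\big\ra}{m(\theta)},\qquad \dot y=\tau g(\bar x(\theta),y).
\end{equation}
For this leader, $(\theta,y)=(\tau t,\bar y(\tau t))$ solves \eqref{eq:ct} with $\vep=(0,e(\tau t))$.
\end{lemma}

\begin{proof}
Give the parameter circle the metric $m\,d\theta^2$. In the arclength coordinate it is a flat circle, and $F=\bar x$ satisfies $\|DF\|=\|\bar x'\|/\sqrt m<1$. Define $h$ by
\[h'(\theta)=-\tau m-\la D_1f(\bar x,\bar y),\bar x'\ra .\]
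Since $\oint df=0$, we have $\oint h'=-\tau\oint m+\oint\la g,\bar y'\ra=0$. So $h$ is periodic. The leader's equation is $m\dot\theta=-h'-\la D_1f(\bar x,y),\bar x'\ra$, which is \eqref{eq:motor}. The last claim follows by substitution.
\end{proof}

Let $\tau<\sigma<\ts$. As $\sigma$ is not admissible, some compact set contains, for every $K$, a loop with
\begin{equation}\label{eq:violate}
\|g\|_2^2>\sigma\|\dot x\|_2^2+K\|e\|_2^2 .
\end{equation}
The inequality is strict, so after mollification we may assume that these loops are smooth and lie in a fixed compact set $Z$. They satisfy $\|e\|_2<K^{-1/2}\|g\|_2$. For large $K$,
\[\oint\la g,\dot y\ra\ge(1-K^{-1/2})\|g\|_2^2>\tau\|\dot x\|_2^2 .\]
Lemma~\ref{lem:motor}, applied with $K>1/\delta$, gives the periodic solution in (b). Letting $T\to\infty$ along it contradicts \eqref{eq:bound} whenever $C\delta\le1$.

\subsection{Removing the errors}
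Assume now that $D_{21}f$ has rank $n_2$ on $\Omega$.

\begin{lemma}\label{lem:steer}
For every compact $Z\subset\Omega$ and $M>0$ there are $\delta,C>0$ with the following property. Let $z$ be a path in $Z$ of duration $\ell\in[1,2]$, with $\|\dot x\|_2^2\le M$ and $\|e\|_2\le\delta$. Then there is a response $\tilde z$ with the same duration and endpoints, such that $\tilde x-x$ is smooth and vanishes near the endpoints, and
\[\|\dot{\tilde x}-\dot x\|_2+\sup\|\tilde z-z\|\le C\|e\|_2 .\]
\end{lemma}

\begin{proof}
Otherwise there are paths $z_n$ for which the claim fails with $\delta=1/n$ and $C=n$. Parameterize them on $[0,1]$, treating the duration as a parameter of the equation. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a response, and the durations converge.

Near this response, the endpoint of the solution of $\dot y=g(x,y)+e$ is a $C^1$ function of the input $x\in C^0$, the slip $e\in L^2$, the initial value and the duration. Its derivative in the input has the form
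\[\xi\mapsto\int\Psi(t)\,D_{21}f(z(t))\,\xi(t)\,dt,\]
with $\Psi(t)$ invertible. By the rank assumption, there are smooth functions $\xi_1,\dots,\xi_{n_2}$, vanishing near the endpoints, whose images form a basis.

Let $Y_n(a)$ be the endpoint of the response to $x_n+\sum a_j\xi_j$ that starts at $y_n(0)$. For large $n$, the maps $Y_n$ are diffeomorphisms on a fixed ball around $0$, with uniformly bounded inverse derivatives. The point $Y_n(0)$ is within $C\|e_n\|_2$ of the endpoint of $y_n$. Hence this endpoint equals $Y_n(a)$ for some $\|a\|\le C\|e_n\|_2$. Gronwall's inequality gives the required estimate with a constant independent of $n$, a contradiction.
\end{proof}

\paragraph{Claim.} \emph{If no periodic response has positive surplus, then every $\sigma>\tau$ is admissible.}

Fix a compact $Z$ and a compact neighborhood $Z_1\subset\Omega$ of it. Put $b=\max_{Z_1}\|g\|^2$.

\emph{Step 1: the surplus of responses in $Z_1$ is bounded above.} Call a unit interval $[j,j+1]$ \emph{slow} if $\tau\int\|\dot x\|^2\le b$ on it. All other unit intervals have negative surplus.

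Suppose that $[j,j+1]$ is slow and that $\|z(k)-z(j)\|\le\rho$ for an integer $k>j$. Add $(j+1-t)(z(k)-z(j))$ to the path on $[j,j+1]$. This closes $z|_{[j,k]}$ into a loop whose slip is $O(\rho)$ and is supported in the first interval. Lemma~\ref{lem:steer}, on a compact neighborhood of $Z_1$, turns it into a periodic response. Altogether the surplus changes by $O(\rho)$. For a small fixed $\rho$, the original surplus on $[j,k]$ is therefore at most $1$.

Partition $Z_1$ into $r$ cells of diameter at most $\rho$. Take the first slow interval $[j,j+1]$, and let $k\ge j$ be the last integer time at which the path lies in the cell of $z(j)$. The surplus on $[j,k+1]$, truncated at the final time if necessary, is at most $1+b$. Repeat from time $k+1$. No cell is used twice, so the total surplus is at most $\beta=r(1+b)+b$.

\emph{Step 2: arbitrary loops.} Put $\lambda=\sqrt{\sigma/\tau}>1$. Choose $M$ with $\sigma M\ge\lambda\beta+2b$. Take $\delta$ from Lemma~\ref{lem:steer} for $(Z,M)$, small enough that the corrected paths stay in $Z_1$.

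Given a loop in $Z$, repeat it until its duration is at least $1$, and cut it into pieces with durations in $[1,2]$. On each piece let
\[I=\|g\|_2^2-\sigma\|\dot x\|_2^2-K\|e\|_2^2 .\]
Call the piece \emph{bad} if $\|\dot x\|_2^2>M$ or $\|e\|_2>\delta$. For large $K$, every bad piece has $I\le-\lambda\beta$. Replace every other piece by the response $\tilde z$ of Lemma~\ref{lem:steer}. Young's inequality gives
\[\|g\|_2^2\le\lambda\|g(\tilde z)\|_2^2+C\|e\|_2^2,\qquad \|\dot{\tilde x}\|_2^2\le\lambda\|\dot x\|_2^2+C\|e\|_2^2 .\]
Thus, for large $K$ independent of the loop, $I$ is at most $\lambda$ times the surplus of $\tilde z$.

If no piece is bad, the corrected loop is a periodic response, and $\sum I\le0$. Otherwise each maximal run of corrected pieces contributes at most $\lambda\beta$, by Step 1, and is followed cyclically by a bad piece. Again $\sum I\le0$. This is \eqref{eq:loop}, and the claim is proved.

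\medskip
For $\tau<\ts$, the claim gives a periodic response with positive surplus. Mollify it, repeat it if necessary, and apply Lemma~\ref{lem:steer} piece by piece. The result is a periodic response with positive surplus and smooth input, so it is smooth. Lemma~\ref{lem:motor} now gives a cycle with $\vep=0$. The claim also shows that the supremum in (c) is at least $\ts$. The reverse inequality is \eqref{eq:loop} with $e=0$.\qed

\section{Proof of Theorem~\ref{thm:select}}\label{app:select}
At a point $z_0\in\Cr$, write $A=D_2^2f(z_0)$ and $B=D_{21}f(z_0)$. Let $\Pi$ be the orthogonal projection onto $\ker A$. If $f$ is regular and $A$ is singular, then $\Pi B\ne0$.

\begin{lemma}\label{lem:local}
For all $\omega>0$ we have $\|(i\omega I-A)^{-1}B\|^2\le\ts$. Consequently $\|A^{-1}B\|^2\le\ts$ when $A$ is nonsingular. If $f$ is regular and $\ts<\infty$, then $A$ is nonsingular.
\end{lemma}

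\begin{proof}
Let $\sigma$ be admissible. For a complex vector $\xi$, put $\eta=(i\omega I-A)^{-1}B\xi$. The loop $z_0+r\,\mathrm{Re}\big((\xi,\eta)\exp(i\omega t)\big)$ has slip $O(r^2)$. Dividing \eqref{eq:loop} by $r^2$ and letting $r\to0$ gives $\|\eta\|^2\le\sigma\|\xi\|^2$. The other statements follow as $\omega\to0$, using $\Pi\eta=\Pi B\xi/(i\omega)$.
\end{proof}

Consider a critical point of $G$, with Hessian $Q$. Suppose that the linearization of $\tau$-{\gda} has an eigenvalue $i\tau\omega$ with $\omega>0$, and eigenvector $\zeta=(a,\eta)$. Then
\[Q\zeta=(-i\tau\omega a,\ i\omega\eta).\]
The number $\zeta^\ast Q\zeta$ is real, so $\|\eta\|^2=\tau\|a\|^2$. The second block row gives $\eta=(i\omega I-A)^{-1}B\,DF\,a$, so $\|\eta\|^2\le\ts\|a\|^2$ by Lemma~\ref{lem:local}. For $\tau>\ts$ this forces $\zeta=0$, a contradiction. Zero is not an eigenvalue either, because $Q$ is nonsingular.

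The point is therefore hyperbolic for all $\tau>\ts$, and its number of unstable eigenvalues is constant on $(\ts,\infty)$. By Lemma~\ref{lem:local}, $A$ is nonsingular. Fact~\ref{fact:FR} shows that the point is stable if and only if it is a strict local minmax equilibrium.

By Theorem~\ref{thm:main}(a), the limit set of a bounded trajectory is a connected set of critical points. These are isolated, so the trajectory converges. The stable manifolds of the countably many unstable critical points have positive codimension, and their union is null.\qed

\section{Proof of Theorem~\ref{thm:finite} and Corollary~\ref{cor:PL}}\label{app:finite}
\subsection{Proof that (i) implies (ii)}
Nonsingularity follows from Lemma~\ref{lem:local}. Suppose that there is a cycle of sheets. Join the end of each connection to the start of the next by a smooth arc in their common sheet. The resulting closed curve is compact, so by Proposition~\ref{prop:gap} a neighborhood of it carries a gap function $S$. Since $DS=0$ on $\Cr$, the function $S$ is constant on each arc. By \eqref{eq:gap}, it strictly decreases along each connection. This is impossible on a closed curve.

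\subsection{Proof that (ii) implies (i)}
It suffices to prove \eqref{eq:loop}, with some finite $\sigma$ and $K$, on a given compact set $Z$.

Near $\Cr\cap Z$, let $\hat y(x,y)$ be the critical point of $f(x,\cdot)$ nearest to $y$. By nonsingularity and the implicit function theorem, $\hat y$ is smooth, locally independent of $y$, and satisfies $\|y-\hat y\|\le C\|g\|$. The function $S_1=2(f(x,\hat y)-f(x,y))$ satisfies
\[D_2S_1=-2g,\qquad \|D_1S_1\|=2\|D_1f(x,\hat y)-D_1f(x,y)\|\le C\|g\| .\]

Only finitely many sheets $\Cr_1,\dots,\Cr_r$ meet $Z$. Choose open neighborhoods $N_i$ of $\Cr_i\cap Z$ with disjoint compact closures in the domain of $S_1$, and put $N=\bigcup N_i$. Extend $S_1$ from $\overline N$ to $\Omega$ by a cutoff. By Young's inequality, on $Z$,
\begin{equation}\label{eq:S1}
\la D_1S_1,v\ra+\la D_2S_1,g+e\ra\le-\|g\|^2+C\big(\|v\|^2+\|e\|^2\big)+C\,\mathbf 1_{Z\setminus N}.
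\end{equation}
Call $\|\dot x\|_2^2+\|e\|_2^2$ the \emph{effort} of a path.

\paragraph{Claim.} \emph{There are $T,\delta>0$ such that every path in $Z$ with effort at most $\delta$ spends time at most $T$ outside $N$.}

Otherwise there are paths $z_n$ whose effort tends to zero and whose time outside $N$ tends to infinity. Any sequence of time shifts of them has a subsequence that converges locally uniformly to an ascent trajectory with $x$ fixed. An ascent trajectory in $Z$ converges to a critical point in each infinite time direction, because critical points of $f(x,\cdot)$ are isolated.

Let $t_n$ be the first time at which $z_n\notin N$. Along a subsequence, $z_n(t_n+\cdot)$ converges to a forward trajectory. From some time $s$ on, this trajectory lies in one neighborhood $N_{i_0}$. Let $t_n'$ be the first time after $t_n+s$ at which $z_n$ leaves $N_{i_0}$. This time exists for large $n$, and $t_n'-t_n\to\infty$. Before $t_n'$, the path has spent time at most $s$ outside $N$, so the time it spends there afterwards still tends to infinity.

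A subsequence of $z_n(t_n'+\cdot)$ therefore converges to a complete trajectory. It passes through $\partial N_{i_0}$, so it is nonconstant. Its past lies in $\overline{N_{i_0}}$, so it is a connection from $\Cr_{i_0}$ to some sheet $\Cr_{i_1}$. Repeat the construction with $t_n'$ in place of $t_n$. After $r$ connections a sheet has occurred twice, which contradicts (ii). The claim follows.

\medskip
A loop of effort $P$, traversed $n$ times, can be cut into at most $nP/\delta+1$ paths of effort at most $\delta$. Letting $n\to\infty$, we find that one traversal spends time at most $TP/\delta$ outside $N$. Integrating \eqref{eq:S1} around the loop gives $\oint\|g\|^2\le C(1+T/\delta)P$, as required.\qed

\subsection{Proof of Corollary~\ref{cor:PL}}
By the inward condition, $f(x,\cdot)$ attains its maximum $\Phi(x)$, and the projection $\Cr\to X$ is proper.

Suppose that (i) holds. By Theorem~\ref{thm:finite}, this projection is a proper local diffeomorphism, hence a covering of the connected set $X$. Its fiber over $\bar x$ is one point. So every $f(x,\cdot)$ has a unique critical point, which is a nondegenerate global maximum. Near $\Cr$, Taylor's theorem gives $\Phi-f\le C\|g\|^2$. On the rest of a compact set, $\|g\|$ is bounded below. This proves the PL inequality.

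Conversely, suppose that the PL inequality holds. All critical points are global maxima, so there are no connections. Large balls are forward invariant under ascent, and within them $-\frac{d}{dt}\sqrt{\Phi-f}\ge\sqrt{\mu/2}\,\|\dot y\|$ while $f<\Phi$. Hence each $y$ lies within $\|g(x,y)\|/\mu$ of a critical point of $f(x,\cdot)$.

Suppose that $A$ is singular at some $(x,y)\in\Cr$, in the notation of Appendix~\ref{app:select}. Choose $\xi$ with $\Pi B\xi\ne0$. As $g(x+t\xi,y)=O(t)$, there is $y_t=y+O(t)$ with $g(x+t\xi,y_t)=0$. Applying $\Pi$ to this equation gives $t\,\Pi B\xi=O(t^2)$, a contradiction. So (ii) holds, and with it (i).\qed

\section{Proof of Theorem~\ref{thm:universal} and Proposition~\ref{prop:hyst}}\label{app:attr}
Let $z_0=(x_0,y_0)\in\Cr$ satisfy $D_2^2f(z_0)\prec0$. An \emph{excursion} is a smooth response on $[0,\infty)$ that starts at $z_0$, tends to $z_0$, and has $x(t)=x_0$ both near $t=0$ and for all $t$ beyond some $T_0$.

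\subsection{An excursion with positive surplus}
\emph{Case (i).} Take the smooth loops in \eqref{eq:violate}. Strong concavity makes ascent a contraction in $y$, with a forward invariant ball that is the same for all these inputs. Each input therefore has a periodic response $\tilde y$ in this ball. We have
\[\tfrac12\tfrac{d}{dt}\|y-\tilde y\|^2\le-\mu\|y-\tilde y\|^2+\|e\|\,\|y-\tilde y\| .\]
Integration over a period gives $\|y-\tilde y\|_2\le\|e\|_2/\mu$, and so $\|g(x,\tilde y)\|_2\ge(1-CK^{-1/2})\|g\|_2$. For large $K$, the periodic response has surplus $\Sigma>0$.

Now start at the best response to $x(0)$, apply the input for $n$ periods, and then hold it fixed. By contraction, the surplus is at least $n\Sigma-O(1)$, which is positive for large $n$. Reparameterize the input slightly near its two ends so that it is smooth and constant there. This gives an excursion with positive surplus.

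\emph{Case (ii).} Along the given sequence, $\|A^{-1}B\|$ is unbounded. Otherwise the limit point would satisfy $B=AR$ for some matrix $R$, and $[\,B\ \ A\,]$ would not have full rank. Choose a point $z_0$ of the sequence and a unit vector $\xi$ with $\|A^{-1}B\xi\|^2>\tau$.

Use the input $x_0+r\chi(\delta t)\xi$, where $\chi$ is a nonzero bump function supported in $(0,1)$. For small $r$, the response from $z_0$ is an excursion. By linearization and Plancherel's theorem, as $r\to0$,
\[\frac{\|\dot y\|_2^2}{\|\dot x\|_2^2}\longrightarrow\frac{\int\omega^2|\hat\chi(\omega)|^2\,\|(i\delta\omega I-A)^{-1}B\xi\|^2\,d\omega}{\int\omega^2|\hat\chi(\omega)|^2\,d\omega}.\]
The right side tends to $\|A^{-1}B\xi\|^2$ as $\delta\to0$. So the surplus is positive for suitable $\delta$ and $r$.

\subsection{An attracting cycle}
Let the excursion have surplus $\Sigma_\infty>0$. For $T>T_0$, let $\bar x$ be the $T$-periodic extension of its input on $[0,T]$. On a small ball around $y_0$, the follower's period map is a fixed map followed by ascent at $x_0$ for time $T-T_0$. As $T\to\infty$, it converges in $C^1$ to the constant $y_0$. For large $T$ there is thus a periodic response $\bar y$, and it converges locally uniformly to the excursion. By Fatou's lemma, its surplus exceeds $\Sigma_\infty/2$ for large $T$.

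Fix $q_0>0$ with $\tau q_0T_0<\Sigma_\infty/2$. Apply Lemma~\ref{lem:motor} with a function $q$ that equals $q_0$ on $[0,T_0]$. Near the resulting cycle, we may use $\theta$ as the time variable in \eqref{eq:motor}. The derivative of the return map is a product of two factors.

The factor from $[0,T_0]$ is bounded independently of $T$, since $m\ge q_0$ there. On $[T_0,T]$ we have $\bar x'=0$, so $dy/d\theta=g(x_0,y)$. The second factor therefore tends to zero as $T\to\infty$. For large $T$, the cycle is exponentially orbitally stable.

\subsection{Arbitrary return maps}
Let $\mathcal M$ be the mapping torus of $\varphi$, with projection $\theta:\mathcal M\to\R/T\Z$. Let $\Xi$ be the suspension vector field, normalized by $d\theta(\Xi)=1$. Choose a Riemannian metric in which $\Xi$ is orthogonal to the fibers and $\|\Xi\|^2=m(\theta)$. The gradient of $\theta$ is then $\Xi/m$.

Every smooth closed Riemannian manifold has a smooth isometric embedding in a Euclidean space \citep{Nash}. Embed $\mathcal M$ in this way. Let $U$ be a thin tubular neighborhood, with nearest point projection $\pi$. Put $\Theta=\theta\circ\pi$ and $d(u)=\|u-\pi(u)\|$. Let $h_0$ be the cost of the circle leader above, and define
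\[F=\bar x\circ\Theta,\qquad h=h_0\circ\Theta+\tfrac12d^2 .\]
We have $\|D\Theta\|^2=1/m(\Theta)+O(d)$. Since $\|\bar x'\|^2<m$, it follows that $\|DF\|\le1$ if $U$ is thin enough.

The gradient of $\frac12d^2$ is $u-\pi(u)$, which is orthogonal to $D\Theta$. Along $\tau$-{\gda} we therefore have $d(t)=d(0)\exp(-t)$, and $(\Theta,y)$ solves \eqref{eq:motor} up to an error $O(d)$. As the cycle is exponentially orbitally stable, the manifold
\[\{(u,\bar y(\theta(u))):u\in\mathcal M\}\]
is invariant and asymptotically stable. On it, $\dot u=\tau\Xi$. This proves Theorem~\ref{thm:universal}.\qed

\subsection{Proof of Proposition~\ref{prop:hyst}}
Let $N=\bigcup N_j$ and $P(\theta,y)=-\la D_1f,x'(\theta)\ra$. By the first condition, every fiber of $N_j$ is nonempty, and $f$ attains its maximum over that fiber in the interior. So $w$ is finite.

Redefine $w(\theta_j)$ as the minimum of $P$ over the whole fiber of $N_{j+1}$ at $\theta_j$. This leaves $\oint w$ unchanged and makes $w$ lower semicontinuous. Hence there is a smooth function $w_0<w$ with mean $\bar w>0$. Take the circle with a constant metric $m>\max\|x'\|^2$, and set $F=x$ and $h'=w_0-\bar w$. The leader's equation is
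\[m\dot\theta=\bar w+P-w_0 .\]

On $N$, the speed $\dot\theta$ is bounded independently of $\tau$, and it is positive over each $\theta_j$. For large $\tau$, the first condition gives $\dot\psi_j>0$ wherever $\psi_j=0$. Together with the second condition, this makes $N$ forward invariant.

We have $P>w_0$ at the zeros of $g$ in $N$, so compactness gives $P-w_0\ge-C\|g\|^2$ on $N$. The identity $\dot G=-m\dot\theta^2+\tau\|g\|^2$ gives $\tau\int_0^t\|g\|^2\le C(1+t)$. Consequently, after lifting $\theta$ to $\R$,
\[m\big(\theta(t)-\theta(0)\big)\ge\bar w\,t-C(1+t)/\tau .\]
For all large $\tau$, every trajectory that starts in $N$ winds around the circle forever. The interior of $N$ is the required open set.\qed

\end{document}
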